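# A Quadratic Law in Relative Entropy for High-Accuracy Decentralized Bayesian Learning under Smoothness and a Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many bits a network must exchange to draw one common sample from a posterior whose data are split among the agents. We assume a Gaussian prior, a Lipschitz gradient for the global log-likelihood, and a log-Sobolev inequality for the posterior, but no convexity. The agents share randomness, and local computation is free. If the KL divergence of the posterior from the prior is at most $k$ and the condition number is $\kappa$, then $\tilde O(\kappa^5k^2)$ bits per link suffice. The model dimension, the network size and the total variation accuracy enter only through logarithms, and data heterogeneity does not enter at all. Conversely, when $\kappa=2$ and the dimension and inverse accuracy exceed fixed powers of $k$, every protocol sends $\Omega(k^2)$ bits across every cut of the network. The optimal exponent for high-accuracy sampling is therefore two, whereas it is one when a single agent holds all the data.

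**Keywords:** decentralized Bayesian learning, communication complexity, data heterogeneity, log-Sobolev inequality, relative entropy

## 1. Introduction

When data cannot be pooled, the agents that hold them must learn by exchanging messages, and these messages often dominate the cost of learning. Bhar et al. (2025) considered the Bayesian version of this problem for smooth posteriors that satisfy a log-Sobolev inequality (LSI) and need not be log-concave. Their gradient tracking Langevin algorithm, GT-DULA, has two aims: to scale to large problems and to tolerate heterogeneous data.

We ask how far these aims can be met by any method. GT-DULA sends two vectors of the size of the model in every iteration. Yet a large model may learn little from its data. An agent that knew the whole posterior could convey a sample with about $k$ bits, where $k$ is the KL divergence from the prior, whatever the size of the model. In a network nobody knows the posterior. We show that $k$ still governs the cost, and that at high accuracy decentralization squares it.

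### 1.1. Related Work

Decentralized Langevin methods are analyzed by Parayil et al. (2020), Gürbüzbalaban et al. (2021), Bhar et al. (2025) and Bajwa et al. (2025). Vono et al. (2022) and Sun et al. (2022) compress the messages, and Liang et al. (2026) reduce the number of rounds. The total communication in these results is polynomial in the dimension $d$. This remains so if one distributes the $d^{o(1)}$ gradient queries of OpenAI (2026), since each gradient has $d$ entries.

Gopi et al. (2022) sample with a nearly dimension-free number of function values when the loss is convex and Lipschitz. Under our assumptions the squared gradient can be of order $\sqrt{kd}$, so bounds based on its size depend polynomially on $d$ (Section 4.4). The cost $k+O(\log k)$, in expectation, for a single informed sender is due to Harsha et al. (2010).

Our protocol uses the proximal sampler (Lee et al., 2021; Chen et al., 2022), unbiased estimates of acceptance weights (Andrieu and Roberts, 2009) and modular quantization (Lu and De Sa, 2020). Its fine stage resembles samplers for branching random walks (Ho and Maillard, 2022). Theorem 4 is related to the second-order inequalities of Chatterjee (2009) and Adamczak and Wolff (2015), and is proved by the stochastic method of Lehec (2013).

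Our lower bound is related to those for Gap-Hamming and correlation estimation (Chakrabarti and Regev, 2012; Hadar et al., 2019). Its proof adapts an idea of Girish et al. (2023), who make the players reveal extra linear measurements in order to control a martingale. We extend that argument to a vector-valued tensor contraction.

### 1.2. Contribution

First, with shared randomness and free local computation, we sample any smooth LSI posterior with $\tilde O(\kappa^5k^2)$ bits per link. No bound is assumed on the size of the gradient, the trace of the Hessian or the dissimilarity of the agents.

Second, we prove an $\Omega(k^2)$ lower bound in polynomially large dimension and at inverse-polynomial accuracy. It applies to arbitrary interactive protocols with a common output.

The first result rests on a Gaussian inequality: for a function with small Hessian, the mean and variance determine the log-partition function, with an error that is a small fraction of the variance in every dimension.

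## 2. Problem Formulation

There are $n$ agents on a known connected undirected graph. Agent $i$ holds data $X_i$ and the loss $f_i(w)=-\log p(X_i|w)$, where $w\in\mathbb R^d$. After an affine change of variables the prior is $\gamma=\mathcal N(0,I_d)$. For a function $F$, let $\pi_F$ be the probability measure proportional to $e^{-F}\gamma$. The target is

$$p^*=\pi_f,\qquad f=\sum_{i=1}^n f_i. \tag{1}$$

For a non-Gaussian prior, $\gamma$ can be any Gaussian known to all agents, with the log-ratio of the two densities absorbed into $f_1$.

A *protocol* sends bits over the links on a schedule that does not depend on the data. The agents have unlimited shared randomness and may perform any measurable local computation. On every input they must all output the same vector. The protocol is *$\epsilon$-accurate* on an instance if the law of this vector is within $\epsilon$ of $p^*$ in total variation (TV).

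## 3. Methodology

Let $g\sim\gamma$ and $P_sF(y)=\mathbb E F(y+\sqrt s\,g)$. Gaussian averages add over agents, $P_sf=\sum_iP_sf_i$, so the network can evaluate them with scalar messages. Averaging also damps the rapid oscillations that make gradients large. The protocol samples for an averaged loss, restores the fine scales one at a time, and corrects the result with a rejection step.

A *request* for $F$ is a triple $(y,s,r)$ with $0\le r<s\le1$. It defines

$$x=y+\sqrt{s-r}\,g,\qquad a=P_rF(x)-P_sF(y). \tag{2}$$

Note that $\mathbb Ea=0$. Put $\sigma_{s,r}(y)^2=\mathbb Ea^2$ and $z_{s,r}(y)=\mathbb Ee^{-a}\ge1$. Let $\mathsf K_{s,r}(y)$ be the law of $x$ reweighted by $e^{-a}/z_{s,r}(y)$. The integer $\ell$, the variance bound $V$ and the constants below are fixed in Section 4. All random draws are shared.

**Probe.** For a request for $f$, the agents draw $g$. Each rounds its own contribution to $a$ to a multiple of the largest power of two below $e^{-\ell}/n$. These numbers are added modulo 4 along a spanning tree. The root takes the representative in $[-2,2)$, clips it to $[-1,1]$ and broadcasts the result $\bar a$. This costs $O(\ell)$ bits per link, and

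$$|\bar a|\le1,\qquad |\bar a-a|\le e^{-\ell}\ \text{ whenever } |a|\le1. \tag{3}$$

Every function probed below has the form $P_rf(y+\sqrt{s-r}\,\cdot)$, so its probes are probes of $f$.

**Move.** Repeat a probe at most $8\ell$ times, accepting $x$ with probability $e^{-\bar a-1}$. Return the first accepted point.

**Chain$(F,h,T)$.** Draw $x_0\sim\gamma$. For $0\le t<T$, draw

$$y_t\sim\mathcal N\big((1-h)x_t,\ h(1-h)I\big),\qquad x_{t+1}\sim\mathsf K_{h,0}(y_t). \tag{4}$$

This is the proximal sampler for $\pi_F$ with step $h/(1-h)$.

**Local$(F)$.** Set $\tau=1/V$ and $\zeta=c_0/(V\ell)$. Let $s_i=\tau(1-\zeta)^i$ up to the first index $J-1$ with $s_{J-1}\le\zeta/d$, and let $s_J=0$. A *trial* has three stages.

1. *Coarse stage.* Let $G=P_\tau F(\sqrt{1-\tau}\,\cdot)$ and $h'=c_0/(V^2\ell)$. Run Chain$(G,h',\lceil6\ell/h'\rceil)$ with a move in place of each draw from $\mathsf K$. Let $Y_0$ be $\sqrt{1-\tau}$ times its last point.
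2. *Fine stage.* For $i=1,\dots,J$, obtain $Y_i$ by a move for $F$ with request $(Y_{i-1},s_{i-1},s_i)$.
3. *Weight.* For each of these $J$ requests, average $e^{-\bar a}$ over $J\ell$ fresh probes. Let $\hat W$ be the product of the $J$ averages.

Run one pilot trial and call its weight $\hat W_0$. Then run at most $C_2\ell$ further trials, accepting each with probability $\min\{1,\hat W/(C_1\hat W_0)\}$. Return $Y_J$ from the first accepted trial. Any routine that exhausts its attempts returns $0$.

**The protocol.** Run Chain$(f,h,\lceil3\ell/(\rho h)\rceil)$ with $h=1/(L\sqrt\ell)$ and output its last point. Each draw from $\mathsf K_{h,0}(y)$ is replaced by $y+\sqrt h\,\mathrm{Local}(f(y+\sqrt h\,\cdot))$.

## 4. Theoretical Results

The letters $c,C$ denote positive universal constants whose values may change. The agents know numbers $L\ge1$, $\rho\in(0,1]$ and $k\ge1$ for which the following assumptions hold. We write $\kappa=L/\rho$.

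**Assumption 1** *The gradient of $f$ is $L$-Lipschitz. Each $f_i$ is measurable, with $P_s|f_i|(y)<\infty$ for all $y$ and all $s\in[0,1]$.*

**Assumption 2** *The posterior satisfies the LSI: $\mathrm{KL}(\nu\|p^*)\le\frac1{2\rho}\mathbb E_\nu\|\nabla\log(d\nu/dp^*)\|^2$ for all $\nu$ with smooth relative density.*

**Assumption 3** *$\mathrm{KL}(p^*\|\gamma)\le k$.*

Assumptions 1 and 2 follow from those of Bhar et al. (2025), and Assumption 3 names the parameter of interest. For discrete observations the divergence is at most the negative log-evidence. Its average over data drawn from the model is the mutual information between parameter and data.

**Condition 1** *$\ell=\lceil C_0\log(2nd\kappa k/\epsilon)\rceil$ and $V=C_3\kappa^2(k+\ell)$. The universal constant $c_0$ is sufficiently small, and $C_1,C_2,C_3,C_0$ are chosen sufficiently large in this order.*

### 4.1. Convergence and communication cost

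**Theorem 1** *Let $\epsilon\in(0,1/2)$. Under Assumptions 1–3 and Condition 1, the protocol of Section 3 is $\epsilon$-accurate and sends*

$$O\big(\kappa^5(k+\ell)^2\ell^9\big) \tag{5}$$

*bits on each link. A second $\epsilon$-accurate protocol sends $O(\kappa^4(k+\ell+\sqrt{kd})\ell^4)$ bits on each link.*

Both bounds depend on the losses only through their sum. Local losses may be rough, multimodal or arbitrarily large, because whatever cancels in the sum also cancels modulo 4. The second bound is useful when $d$ is not much larger than $k$.

### 4.2. Optimality of the quadratic dependence

**Theorem 2** *Let $k$ be a sufficiently large integer, $d\ge k^{26}$, $\epsilon\le k^{-56}$ and $n\ge2$. Suppose a protocol is $\epsilon$-accurate on every instance that satisfies Assumptions 1–3 with $L=1$ and $\rho=1/2$. Then it sends at least $ck^2$ bits across every cut of the graph. This holds even if accuracy is required only when every $\nabla f_i$ is $\frac14$-Lipschitz.*

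The exponents 26 and 56 are not optimized. Every link of a tree is a cut, so the two theorems give the following.

**Corollary 3** *Take $L=1$ and $\rho=1/2$, and let the graph be a tree. Let $n\ge2$, $d\ge k^{26}$ and $1/\epsilon\ge k^{56}$ all be bounded by a fixed polynomial in $k$. Then the optimal number of bits on each link is $k^2$, up to a factor polylogarithmic in $k$.*

### 4.3. Accuracy of the averaged loss

**Theorem 4** *Let $\nabla F$ be $\delta$-Lipschitz, $\mathbb E_\gamma F=0$ and $\mathrm{Var}_\gamma F=\sigma^2$. For every $\nu$ with $D=\mathrm{KL}(\nu\|\gamma)<\infty$,*

$$|\mathbb E_\nu F|\le\sigma\sqrt{2D}+2\delta D. \tag{6}$$

*If $\delta<1/2$, then*

$$\frac{\sigma^2}{2(1+2\delta)}\le\log\mathbb E_\gamma e^{F}\le\frac{\sigma^2}{2(1-2\delta)}. \tag{7}$$

The bounds involve the variance, which can be far smaller than $\mathbb E\|\nabla F\|^2$. By (7), averaging the loss over the fine scales, instead of averaging the likelihood, changes the potential by about half a local variance. That variance can be as large as $V$. However, it fluctuates by only $O(1)$, which is why one rejection step corrects it.

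### 4.4. Comparison with GT-DULA and Discussion

| | GT-DULA, as stated by Bhar et al. | Section 3 |
|---|---|---|
| Message | $2d$ real numbers | $O(\ell)$ bits |
| Dependence on $n$ | cubic, for a fixed graph spectrum | polylogarithmic, per link |
| Dependence on accuracy | polynomial (KL) | polylogarithmic (TV) |
| Smoothness required of | every data term | the sum only |
| Randomness | private | shared |
| Local operation | mini-batch gradient | Gaussian average of the loss |

The last two rows show what the saving requires. In addition, each probe traverses a spanning tree, so Theorem 1 bounds traffic and not latency.

To see why the fine scales need separate treatment, take $d\ge k$, $\omega=\sqrt{d/k}$ and $f(w)=\frac1{2\omega}\sum_j\cos(\sqrt\omega\,w_j)$. Assumptions 1–3 hold with $\kappa=2$, but $\mathbb E_\gamma\|\nabla f\|^2$ is of order $\sqrt{kd}$. The cost of the second protocol reflects this quantity, and (5) does not.

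## 5. Conclusions

For smooth LSI posteriors with bounded condition number, agents with shared randomness can draw a common high-accuracy sample with $\tilde O(k^2)$ bits per link, however their data are split. The exponent two cannot be lowered. We do not determine the best power of $\kappa$, or the exponent of $k$ at constant accuracy.

## References

R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Relat. Fields*, 2015.

C. Andrieu and G. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.*, 2009.

W. Bajwa, M. Gürbüzbalaban, M. Kutbay, L. Zhu, and M. Zulqarnain. DIGing–SGLD: Decentralized and scalable Langevin sampling over time-varying networks. arXiv:2511.12836, 2025.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

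K. Bhar, H. Bai, J. George, and C. Busart. Scalability enhancement and data-heterogeneity awareness in gradient tracking based decentralized Bayesian learning. *L4DC*, 2025.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields*, 2009.

Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. *FOCS*, 2023.

S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

M. Gürbüzbalaban, X. Gao, Y. Hu, and L. Zhu. Decentralized stochastic gradient Langevin dynamics and Hamiltonian Monte Carlo. *JMLR*, 2021.

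U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

F.-H. Ho and P. Maillard. Efficient approximation of branching random walk Gibbs measures. *Electron. J. Probab.*, 2022.

Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

J. Liang, L. Wang, G. Lin, and Q. Song. Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo. arXiv:2611.11744, 2026.

Y. Lu and C. De Sa. Moniqua: Modulo quantized communication in decentralized SGD. *ICML*, 2020.

OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

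A. Parayil, H. Bai, J. George, and P. Gurram. Decentralized Langevin dynamics for Bayesian learning. *NeurIPS*, 2020.

L. Sun, A. Salim, and P. Richtárik. Federated learning with a sampling algorithm under isoperimetry. arXiv:2206.00920, 2022.

M. Vono, V. Plassier, A. Durmus, A. Dieuleveut, and E. Moulines. QLSD: Quantised Langevin stochastic dynamics for Bayesian federated learning. *AISTATS*, 2022.

# Appendix

Theorem 1 uses Theorem 4 and Lemmas 5–7. Theorem 2 uses Lemmas 8 and 9. We also use three standard facts (Bakry et al., 2014):

- A $\rho$-strongly log-concave law satisfies the LSI with constant $\rho$.
- Under that LSI, a 1-Lipschitz function is sub-Gaussian with variance proxy $1/\rho$.
- Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ holds relative to $\mathcal N(0,tI)$ for $t\le1$.

Throughout, $B_t$ is a standard Brownian motion. For the function $F$ under discussion we write

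$$m(t)=\mathbb E\|\nabla P_{1-t}F(B_t)\|^2.$$

If $\nabla F$ is $\delta$-Lipschitz, a request is *calm* when $\sigma_{s,r}(y)^2$ and $\delta(s-r)$ are both at most $1/(16\ell)$.

## Proof of Theorem 1

Call a quantity *negligible* if it is at most $e^{-\ell}$ times a fixed polynomial in $\kappa,k,d,\ell$. For large $C_0$, a negligible error is below $\epsilon$. We may also assume $V\ge\ell\ge64$.

Steps 1–4 prove the following claim. *If $\nabla F$ is $\delta$-Lipschitz with $\delta=\ell^{-1/2}$, and $\mathrm{Var}_\gamma F\le V$, then Local$(F)$ samples $\pi_F$ with negligible TV error.*

Normalize $\mathbb E_\gamma F=0$. Since $\delta\le1/8$, (7) gives

$$\mathbb E_\gamma e^{-2F}\le e^{4V}. \tag{8}$$

**Step 1: the coarse stage.** The function $G$ has mean zero, variance at most $V$ and a $\delta$-Lipschitz gradient. Hence $\pi_G$ satisfies the LSI with constant $1/2$, and (8) also holds for $G$. Jensen's inequality and $\mathbb E_\gamma e^{-G}\ge1$ give $\mathrm{KL}(\pi_G\|\gamma)\le4V$. By Lemma 5(a),

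$$\mathbb E_\gamma\|\nabla G\|^2\le m(1-\tau)\le V/\tau=V^2.$$

Apply Lemma 7 to $G$ with $(L,\rho,H)=(1,1/2,4V)$. Outside an event of negligible probability, every request of the exact chain has $\sigma\le V\sqrt{h'}+8\sqrt{8h'V}$. These requests are calm when $c_0$ is small.

By Lemma 6, the implemented chain can be coupled step by step with the exact one, with negligible probability of disagreement. Thus, up to a negligible error, $Y_0$ has the law

$$\mu\propto e^{-P_\tau F}\,\mathcal N(0,(1-\tau)I).$$

**Step 2: three laws on paths.** Let $\mathbb W$ be the law of $(Y_i)_{i=0}^J=(B_{1-s_i})_{i=0}^J$. Let $\mathbb T\propto e^{-F(Y_J)}\mathbb W$, whose last marginal is $\pi_F$. Let $\mathbb Q$ be the law under which $Y_0\sim\mu$ and $Y_i\sim\mathsf K_{s_{i-1},s_i}(Y_{i-1})$.

Write $\sigma_i$ and $z_i$ for the quantities of the $i$-th request. Put $h_i=s_{i-1}-s_i\le\zeta$ and $W=\prod_iz_i$. The exponents in the transition densities telescope, so

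$$\frac{d\mathbb Q}{d\mathbb W}=\frac{e^{-F(Y_J)}}{W\,\mathbb E_\gamma e^{-G}},\qquad \frac{d\mathbb T}{d\mathbb Q}=\frac{W}{\mathbb E_{\mathbb Q}W}. \tag{9}$$

Both $d\mathbb Q/d\mathbb W$ and $d\mathbb T/d\mathbb W$ are at most $e^{-F(Y_J)}$. By (8) and Cauchy–Schwarz,

$$\mathbb W(A)\le e^{-6V}\quad\Longrightarrow\quad \mathbb Q(A),\ \mathbb T(A)\le e^{-V}\le e^{-\ell}. \tag{10}$$

**Step 3: $W$ is constant up to a bounded factor.** For $i<J$, Lemma 5(a) gives $\mathbb E_{\mathbb W}\sigma_i^2\le h_iV/s_i\le2\zeta V$. For $i=J$ the same final bound follows from $h_J\le\zeta/d$ and $m(1)\le2Vd$, which holds by Lemma 5(b). By Lemma 5(c) and Gaussian concentration, each inequality

$$\sigma_i\le\sqrt{2\zeta V}+\delta\sqrt{12\zeta V} \tag{11}$$

fails with $\mathbb W$-probability at most $e^{-6V}$. For small $c_0$, (11) makes the $i$-th request calm.

Let $R=(\sum_i\sigma_i^2)^{1/2}$ and $\bar R(y)=\mathbb E_{\mathbb W}[R\mid Y_0=y]$. Lemma 5(a) gives $\mathbb E_{\mathbb W}R^2\le V$. Describe a path by $Y_0$ and the vector $\mathbf g$ of its normalized increments $(Y_i-Y_{i-1})/\sqrt{h_i}$. Since $\sum_ih_i=\tau$, Lemma 5(c) shows that any two paths satisfy

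$$|R-R'|\le\delta\sqrt\tau\max_i\|Y_i-Y_i'\|\le\delta\sqrt\tau\,\|Y_0-Y_0'\|+\delta\tau\|\mathbf g-\mathbf g'\|.$$

In particular, $\bar R$ is $\delta\sqrt\tau$-Lipschitz. Outside three events of $\mathbb W$-probability at most $e^{-6V}$ each,

$$|R-\bar R(Y_0)|\le\delta\sqrt{12/V},\qquad \bar R(Y_0)\le\sqrt V+\delta\sqrt{12}\le2\sqrt V. \tag{12}$$

Let $\mathcal E$ be the event that (11) holds for all $i$ and (12) holds. By (10), its complement is negligible under both $\mathbb Q$ and $\mathbb T$.

Set $R_0=\mathbb E_\mu\bar R$. Talagrand's inequality gives $R_0\le\sqrt V+\delta\sqrt{8\tau V}\le2\sqrt V$. Under $\mathbb Q$, the variable

$$D=\sqrt V\,(\bar R(Y_0)-R_0)$$

is centered and sub-Gaussian with variance proxy $2\delta^2=2/\ell$.

On $\mathcal E$ we have $R\le3\sqrt V$, and Lemma 5(d) gives $|\log W-R^2/2|\le2\delta\zeta R^2\le1$. Together with (12), this yields

$$|\log W-R_0^2/2|\le C+3|D|\quad\text{on }\mathcal E. \tag{13}$$

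Let $\mathcal G=\mathcal E\cap\{|D|\le3\}$. Since $\mathbb Q(|D|>3)\le2e^{-9\ell/4}$, the probability $\mathbb Q(\mathcal G^c)$ is negligible. Hence $\mathbb E_{\mathbb Q}W\ge ce^{R_0^2/2}$. By (9) and (13), $d\mathbb T/d\mathbb Q\le Ce^{3|D|}$ on $\mathcal E$. Cauchy–Schwarz now gives $\mathbb T(\mathcal E\setminus\mathcal G)\le Ce^{-\ell}$, so $\mathbb T(\mathcal G^c)$ is negligible too.

By Step 1, (11) and Lemma 6, the path of an implemented trial is within negligible distance of $\mathbb Q$.

**Step 4: rejection.** Condition on a path in $\mathcal G$. Lemma 6 and independence give $\mathbb E\hat W=W(1+O(Je^{-\ell}))$.

Each of the $J^2\ell$ probes can change $\log\hat W$ by at most $e^2/(J\ell)$. The bounded differences inequality therefore gives

$$\mathbb E\exp\big(\lambda(\log\hat W-\mathbb E\log\hat W)\big)\le e^{7\lambda^2/\ell}\qquad(\lambda\in\mathbb R).$$

Taking $\lambda=1$ and using Jensen's inequality shows that $|\mathbb E\log\hat W-\log W|\le1$. Taking $\lambda=\pm\ell$ then gives $\mathbb E(\hat W/W)^{\pm\ell}\le e^{8\ell}$. Thus both

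$$\Pr\big(|\log(\hat W/W)|>10\big)\quad\text{and}\quad\mathbb E\big[\hat W/W;\ \hat W>e^{10}W\big]$$

are negligible.

Except with negligible probability, the pilot satisfies $|\log\hat W_0-R_0^2/2|\le C$. Fix such a pilot. Choose $C_1$ so that $e^{10}W\le C_1\hat W_0$ on $\mathcal G$. A path in $\mathcal G$ is then accepted with probability $W/(C_1\hat W_0)$, up to a negligible relative error, and this probability is bounded below by a universal constant.

By (9), the accepted path is within negligible distance of $\mathbb T$. For large $C_2$, the probability that no trial is accepted is negligible. This proves the claim.

Since $J=O(V\ell^2)$, a trial uses $O(V^2\ell^3+J^2\ell)=O(V^2\ell^5)$ probes. Hence Local uses $O(V^2\ell^6)$ probes.

**Step 5: the outer chain.** Now take $F=f$ and $h_0=1/(8L)$. Let $x\sim p^*$, and draw $y$ from $x$ as in (4) with step $h_0$. Compare this pair with $(B_1,B_{1-h_0})$. The chain rule gives

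$$\mathrm{KL}\big(\mathrm{law}(y)\,\|\,\mathrm{law}(B_{1-h_0})\big)+\mathbb E\,\mathrm{KL}\big(\mathsf K_{h_0,0}(y)\,\|\,\mathcal N(y,h_0I)\big)\le k.$$

By Lemma 5(d), $\mathbb E\sigma_{h_0,0}(y)^2\le9k$. Talagrand's inequality and Lemma 5(c) transfer this bound to the prior:

$$\big(\mathbb E\sigma_{h_0,0}(B_{1-h_0})^2\big)^{1/2}\le3\sqrt k+L\sqrt{2h_0k}\le4\sqrt{Lk}.$$

Since $m$ is nondecreasing, Lemma 5(a) yields

$$\int_{1-h_0}^1m\le16Lk,\qquad \mathrm{Var}_\gamma f\le\frac1{h_0}\int_{1-h_0}^1m\le128L^2k. \tag{14}$$

Apply Lemma 7 with $H=128k+\ell$ and $h=1/(L\sqrt\ell)\le h_0$. The exact chain ends within negligible distance of $p^*$. Except with negligible probability, all of its centers satisfy

$$\sigma_{h,0}(y_t)\le4\sqrt{Lk}+8\sqrt{L^3hH/\rho}\le\sqrt V.$$

The claim then applies to each function $f(y_t+\sqrt h\,\cdot)$, and a step-by-step coupling proves accuracy. There are $O(\kappa\ell^{3/2})$ calls to Local and $O(\ell)$ bits per probe, which gives (5). The number of probes has a deterministic bound, so padding makes the schedule independent of the data.

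**Step 6: the second protocol.** By (14) and Lemma 5(b), $m(1)\le CL^2(k+\sqrt{kd})$. Run Chain$(f,h,\lceil3\ell/(\rho h)\rceil)$ directly with moves, taking

$$h=\frac{c_0}{\kappa^3\ell\,(k+\ell+\sqrt{kd})}.$$

In Lemma 7 we have $\bar\sigma^2\le h\,m(1)$, so all requests are calm except with negligible probability. Lemma 6 gives accuracy. Each iteration costs $O(\ell^2)$ bits per link, which gives the stated bound. ∎

## Proof of Theorem 2

We may take $d=k^{26}$, since the losses can ignore any further coordinates. Fix a cut and let Alice and Bob simulate its two sides. One agent on each side receives a nonzero loss.

Suppose that $I$ bits cross the cut. We may assume $1\le I\le k^2$. For fixed randomness, the inputs that produce a given transcript form a rectangle. The two sides always output the same vector $X$, so $X$ is constant on each rectangle.

**Step 1: the instances.** Let $p=k^4$. Let $\mathcal A$ and $\mathcal B$ be the Euclidean spaces of symmetric tensors of orders $p$ and $p+1$ over $\mathbb R^{d+1}$. Define the bilinear map $M:\mathcal A\times\mathcal B\to\mathbb R^{d+1}$ by

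$$M(u,v)_j=\langle u\otimes e_j,v\rangle. \tag{15}$$

It satisfies $\|M(u,v)\|\le\|u\|\|v\|$. For $j\le d$ and $0\le\theta\le1/2$, let $\mathbb P_{j,\theta}$ be the centered Gaussian law of $(\alpha,\beta)\in\mathcal A\times\mathcal B$ with standard marginals and

$$\mathbb E\langle\alpha,u\rangle\langle\beta,v\rangle=\theta M(u,v)_j.$$

At $\theta=0$ this is the product law $\mathbb P_0$. Put $b=k/11$, and define

$$\varphi(w)=\frac{(w,\sqrt d)}{\sqrt{\|w\|^2+d}},\qquad f_1=-\sqrt b\,\langle\alpha,\varphi^{\otimes p}\rangle,\qquad f_2=-\sqrt b\,\langle\beta,\varphi^{\otimes(p+1)}\rangle.$$

We check that these instances satisfy the assumptions with probability $1-Ce^{-ck}$ under every $\mathbb P_{j,\theta}$.

Along any unit direction, $\|\varphi'\|\le d^{-1/2}$ and $\|\varphi''\|\le C/d$. The supremum of $|\langle\alpha,a_1\otimes\dots\otimes a_p\rangle|$ over unit vectors is at most twice its maximum over $p$-tuples from a $1/(2p)$-net of the sphere. There are at most $(5p)^{p(d+1)}$ such tuples, so the supremum is at most $Cp\sqrt d$ with probability $1-e^{-d}$. The same holds for $\beta$. Consequently, for large $k$,

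$$\sup_w\|\nabla^2f_i(w)\|\le C\sqrt b\,p^3/\sqrt d\le1/4.$$

The posterior is then $\frac12$-strongly log-concave, so Assumptions 1 and 2 hold.

Each $f(w)$ is a centered Gaussian of variance at most $4b$, and so is $\int f\,d\gamma$. By Markov's inequality and a Gaussian tail bound, with probability at least $1-2e^{-b/8}$ we have $\int e^{-2f}d\gamma\le e^{9b}$ and $\int f\,d\gamma\le b$. Jensen's inequality then gives

$$\int(dp^*/d\gamma)^2\,d\gamma\le e^{11b}=e^k, \tag{16}$$

which implies Assumption 3. Call an input *good* if the Hessian bounds and (16) hold.

**Step 2: the posterior responds to the correlation.** Let $\Psi_j(\alpha,\beta)=\mathbb E_{p^*}\varphi_j$. This function is smooth with bounded derivatives. Its mixed derivative in $(\alpha,\beta)$ is $b$ times the joint third central moment of $\varphi_j$, $\varphi^{\otimes p}$ and $\varphi^{\otimes(p+1)}$ under $p^*$.

Let $w,w'$ be independent draws from $p^*$ and let $q=\langle\varphi(w),\varphi(w')\rangle$. Then

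$$M\big(\varphi(w)^{\otimes p},\varphi(w')^{\otimes(p+1)}\big)_j=q^p\varphi_j(w').$$

Gaussian integration by parts contracts the mixed derivative with $M(\cdot,\cdot)_j$. With $\tilde\varphi_j=\varphi_j-\Psi_j$, it gives

$$\frac d{d\theta}\mathbb E_{j,\theta}\Psi_j=b\,\mathbb E_{j,\theta}\Big[\mathrm{Var}_{p^*}\varphi_j-\mathbb E_{w,w'}\big[\tilde\varphi_j(w)\,q^p\,(\varphi_j(w)+\varphi_j(w'))\big]\Big]. \tag{17}$$

The second term in the bracket is at most $4\,\mathbb E_{w,w'}|q|^p\le4$ in absolute value.

Under $\gamma\otimes\gamma$ the overlap $q$ concentrates at $1/2$. The events $|q|>3/4$ and $\|w\|^2>2d$ have probability at most $Ce^{-cd}$ under that law. On good inputs, (16) and Cauchy–Schwarz bound their posterior probabilities by $Ce^{k-cd}$. Thus $\mathbb E_{w,w'}|q|^p=o(1/d)$ as $k\to\infty$.

For the variance, let $U=f+\|w\|^2/2$. On good inputs, integration by parts gives

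$$\mathbb E_{p^*}\partial_j\varphi_j=\mathrm{Cov}_{p^*}(\varphi_j,\partial_jU),\qquad \mathbb E_{p^*}(\partial_jU)^2=\mathbb E_{p^*}\partial_j^2U\le3/2.$$

Also $\partial_j\varphi_j\ge d\,(\|w\|^2+d)^{-3/2}$, so $\mathbb E_{p^*}\partial_j\varphi_j\ge c/\sqrt d$. Cauchy–Schwarz gives $\mathrm{Var}_{p^*}\varphi_j\ge c/d$.

Bad inputs have probability $o(1/d)$, so (17) is at least $ck/d$. Integrating in $\theta$ and using accuracy on good inputs,

$$\mathbb E_{j,\theta}\varphi_j(X)-\mathbb E_0\varphi_j(X)\ge\frac{ck\theta}d-4\epsilon-Ce^{-ck}. \tag{18}$$

**Step 3: a short protocol cannot respond for all $j$.** For fixed randomness, let $S=\mathbb E_0[M(\alpha,\beta)\mid\text{transcript}]$. By Lemma 9, averaged over the randomness, the left side of (18) is at most

$$\theta\,\mathbb E_0[\varphi_j(X)S_j]+2\theta^2I^2.$$

Take $\theta=1/(dk^4)$. Then $\theta I^2\le1/d$ and $\epsilon\le\theta/d$, so $\mathbb E_0[\varphi_j(X)S_j]\ge(ck-C)/d$. Sum over $j\le d$ and use $\|\varphi\|=1$. Since $p\ge I^2$, Lemma 8 gives

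$$ck-C\le\mathbb E_0\|S\|\le C\sqrt I.$$

Hence $I\ge ck^2$ for large $k$. ∎

## Proof of Theorem 4

For an adapted drift $u$, write $X_t=B_t+\int_0^tu_s\,ds$ and $\|u\|_*^2=\mathbb E\int_0^1\|u_t\|^2dt$. We use the entropy formula of Föllmer (see Lehec, 2013). Every such drift satisfies $\mathrm{KL}(\mathrm{law}(X_1)\|\gamma)\le\|u\|_*^2/2$. Moreover, every $\nu$ of finite divergence is the law of $X_1$ for a drift, on a suitable filtered space, that attains equality.

Let $v_t=\nabla P_{1-t}F(B_t)$. By the Itô isometry, $\|v\|_*=\sigma$. If $\|u\|_*<\infty$, Itô's formula gives

$$\mathbb EF(X_1)=\mathbb E\int_0^1\langle\nabla P_{1-t}F(X_t),u_t\rangle\,dt.$$

The stochastic integral has mean zero because the gradients grow at most linearly. Each $\nabla P_{1-t}F$ is $\delta$-Lipschitz, and $\|X_t-B_t\|^2\le\int_0^1\|u_s\|^2ds$. Therefore

$$\Big|\mathbb EF(X_1)-\mathbb E\int_0^1\langle v_t,u_t\rangle\,dt\Big|\le\delta\|u\|_*^2. \tag{19}$$

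Applying (19) to the optimal drift for $\nu$ proves (6).

Now use the identity $\log\mathbb E_\gamma e^F=\sup_\nu\{\mathbb E_\nu F-\mathrm{KL}(\nu\|\gamma)\}$. By (6), the supremum is at most $\sup_{x\ge0}\{\sigma x-(\frac12-\delta)x^2\}$, which is the upper bound in (7). For the lower bound, take $u=v/(1+2\delta)$ in (19). ∎

## Useful Lemmas

**Lemma 5** *Let $\nabla F$ be $L$-Lipschitz, for any $L>0$, and let $\sigma^2=\mathrm{Var}_\gamma F$.*

*(a) The function $m$ is nondecreasing, and $\mathbb E\sigma_{s,r}(B_{1-s})^2=\int_{1-s}^{1-r}m$. In particular, $\sigma^2=\int_0^1m$ and $m(1-s)\le\sigma^2/s$.*

*(b) $m(1)\le\sigma^2+L\sigma\sqrt d$.*

*(c) The function $\sigma_{s,r}$ is $L\sqrt{s-r}$-Lipschitz.*

*(d) If $\eta=L(s-r)\le1/8$, then*

$$\big|\log z_{s,r}(y)-\tfrac12\sigma_{s,r}(y)^2\big|\le2\eta\,\sigma_{s,r}(y)^2,\qquad \sigma_{s,r}(y)^2\le9\,\mathrm{KL}\big(\mathsf K_{s,r}(y)\,\|\,\mathcal N(y,(s-r)I)\big).$$

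**Proof.** (a) Both $P_{1-t}F(B_t)$ and $\nabla P_{1-t}F(B_t)$ are martingales. The second fact gives monotonicity, and the Itô isometry gives the formula.

(b) Let $\omega_j$ be the squared norm of the degree-$j$ Hermite component of $F$. Then $\sum_{j\ge1}\omega_j=\sigma^2$ and $\sum_j j(j-1)\omega_j=\mathbb E\|\nabla^2F\|_{\rm HS}^2\le L^2d$. Apply Cauchy–Schwarz to $m(1)-\sigma^2=\sum_{j\ge1}(j-1)\omega_j$.

(c) The map $g\mapsto P_rF(y+\sqrt{s-r}\,g)-P_rF(y'+\sqrt{s-r}\,g)$ has Lipschitz constant at most $L\sqrt{s-r}\,\|y-y'\|$. The Gaussian Poincaré inequality bounds its standard deviation by this number. Conclude by the triangle inequality in $L^2$.

(d) As a function of $g$, the variable $a$ has an $\eta$-Lipschitz gradient. The first bound follows from (7). Let $\phi(t)=\log\mathbb Ee^{-ta}$. By convexity and (7), the divergence equals

$$\phi'(1)-\phi(1)\ge\phi(1)-2\phi(\tfrac12)\ge\Big(\frac1{2(1+2\eta)}-\frac1{4(1-\eta)}\Big)\mathbb Ea^2\ge\frac{\mathbb Ea^2}9.\qquad∎$$

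**Lemma 6** *For a calm request, $\mathbb E|e^{-\bar a}-e^{-a}|\le Ce^{-\ell}$, and the output of a move is within $Ce^{-\ell}$ of $\mathsf K_{s,r}(y)$ in TV.*

**Proof.** By (7), $\mathbb Ee^{\pm4\ell a}\le e^{\ell}$. Hence $\mathbb E[e^{|a|};|a|>1]\le2e^{1-3\ell}$. With (3), this proves the first assertion. An accepted point has density proportional to $e^{-\bar a}$, and $z_{s,r}\ge1$, so its law is within $Ce^{-\ell}$ of $\mathsf K_{s,r}(y)$. Each attempt succeeds with probability at least $e^{-2}$, so all $8\ell$ attempts fail with probability at most $e^{-\ell}$. ∎

**Lemma 7** *Let $\nabla F$ be $L$-Lipschitz with $L\ge1$, and let $\pi_F$ satisfy the LSI with constant $\rho\le1$. Suppose that $\mathrm{Var}_\gamma F\le L^2H$ and $\mathrm{KL}(\pi_F\|\gamma)\le H$, where $\ell\le H\le e^\ell/L$. Let $0<h\le1/2$, $T=\lceil3\ell/(\rho h)\rceil$ and $\bar\sigma^2=\int_{1-h}^1m$. Then the exact chain (4) ends within $Ce^{-\ell}$ of $\pi_F$ in TV, and for each $t$,*

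$$\Pr\Big(\sigma_{h,0}(y_t)>\bar\sigma+8\sqrt{L^3hH/\rho}\Big)\le3e^{-\ell}.$$

**Proof.** Normalize $\mathbb E_\gamma F=0$. By (6), $|\mathbb E_\nu F|\le4LH$ whenever $\mathrm{KL}(\nu\|\gamma)\le H$. Taking $\nu=\pi_F$ gives

$$\log\frac{d\gamma}{d\pi_F}=F-\mathbb E_{\pi_F}F-\mathrm{KL}(\pi_F\|\gamma)\le F+4LH.$$

Also $\gamma(F>4LH)\le e^{-H}$, since otherwise $\gamma$ conditioned on this event would violate the same bound. Thus $\gamma$ is within $e^{-\ell}$ in TV of a law bounded by $2e^{8LH}\pi_F$. Start the chain from that law. The bound relative to stationarity then persists at all times.

Chen et al. (2022) prove that, under the LSI, one proximal iteration with step $\eta$ divides the KL divergence to the target by at least $(1+\rho\eta)^2$. After $T$ iterations the divergence is therefore at most $9LHe^{-3\ell}\le9e^{-2\ell}$. Pinsker's inequality proves the first assertion.

The stationary law of $y_t$ has divergence at most $H$ from the law of $B_{1-h}$. By Talagrand's inequality and Lemma 5(c), the stationary mean of $\sigma_{h,0}(y_t)$ is at most $\bar\sigma+L\sqrt{2hH}$.

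In stationarity, $y_t$ is a 1-Lipschitz image of $\pi_F\otimes\gamma$, which satisfies the LSI with constant $\rho$. An excess of $6\sqrt{L^3hH/\rho}$ over the mean thus has probability at most $e^{-9LH}$. Multiply by $2e^{8LH}$ and add the initial error $e^{-\ell}$. ∎

**Lemma 8** *Let $(\alpha,\beta)\sim\mathbb P_0$, and let $\Pi$ be the transcript of a deterministic two-party protocol with $I\ge1$ bits. If $p\ge I^2$, then $S=\mathbb E[M(\alpha,\beta)\mid\Pi]$ satisfies $\mathbb E\|S\|\le C\sqrt I$.*

**Proof.** We write $\|\cdot\|_{L^2}$ for the norm of a random variable.

*A property of $M$.* For orthonormal families $(v^i)$ in $\mathcal B$ and $(u^i)$ in $\mathcal A$, each with at most $p$ members,

$$\sum_i\|M(u,v^i)\|^2\le2\|u\|^2,\qquad \sum_i\|M(u^i,v)\|^2\le2\|v\|^2. \tag{20}$$

The second bound follows from Bessel's inequality. For the first, the adjoint of $M(u,\cdot)$ is $x\mapsto\mathrm{Sym}(u\otimes x)$, and

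$$\|\mathrm{Sym}(u\otimes x)\|^2=\frac{\|u\|^2\|x\|^2+p\,\|u\cdot x\|^2}{p+1},$$

where $u\cdot x$ denotes contraction in one slot. The quadratic form $x\mapsto\|u\cdot x\|^2$ has trace $\|u\|^2$. Hence the $p$ largest squared singular values of $M(u,\cdot)$ sum to at most $2\|u\|^2$.

*An enlarged protocol.* We let each player also reveal coordinates of their input along orthonormal directions. Let $\mathcal F_t$ be the history after turn $t$, and put $u_t=\mathbb E[\alpha|\mathcal F_t]$ and $v_t=\mathbb E[\beta|\mathcal F_t]$. Suppose Bob sends bit $t$, and let $\mathcal V$ be the span of the directions he has revealed so far. His turn has three parts.

1. He diagonalizes the form $v\mapsto\|M(u_{t-1},v)\|^2$ on $\mathcal V^\perp$. He reveals $\langle\beta,e\rangle$ for each vector $e$ of the eigenbasis with eigenvalue above 24, subject to a budget of $p$ such vectors over the whole protocol. Call the set used $\mathcal H_t$.
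2. He sends the original bit.
3. While some unit vector $e$ orthogonal to his revealed directions has conditional variance $\mathrm{Var}\langle\beta,e\rangle>24$, he reveals $\langle\beta,e\rangle$.

Alice acts symmetrically. All choices follow fixed measurable rules, extended to impossible histories so that each player's directions remain orthonormal.

Every message depends only on the history and the sender's input, so $\alpha$ and $\beta$ stay conditionally independent. Thus $S_t=M(u_t,v_t)$ is a martingale with $S_0=0$ and $S=\mathbb E[S_I|\Pi]$. Also $u_t=u_{t-1}$ on Bob's turns. Between turns, both conditional covariances have norm at most 24.

*Few directions are revealed.* Let $N_B$ be the number of directions that Bob reveals. Let $Z_B$ be the squared norm of the projection of $\beta$ on the span of these directions and $v_I$. Define $N_A$ and $Z_A$ likewise. Then

$$\|v_I\|^2\le\mathbb E[Z_B|\mathcal F_I],\qquad \|u_I\|^2\le\mathbb E[Z_A|\mathcal F_I]. \tag{21}$$

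Fix a string in $\{0,1\}^I$ and run the enlarged protocol with its bits forced to equal that string. At the end, reveal one more coordinate of $\beta$, if needed, to include $v_I$ in the span. In this run each revealed coordinate $\xi$ is standard normal given the past. The product of the factors $e^{\xi^2/4}/\sqrt2$ over Bob's coordinates therefore has mean one.

The actual run coincides with one of the $2^I$ forced runs, so

$$\mathbb E\big[e^{Z_B/4}\,2^{-(N_B+1)/2}\big]\le2^I.$$

By Markov's inequality, $\Pr(Z_B>2N_B+2+4I+4x)\le e^{-x}$ for all $x\ge0$. Hence

$$\|Z_B\|_{L^2}\le2\|N_B\|_{L^2}+CI. \tag{22}$$

We next use the dual form of Doob's inequality: for nonnegative variables $\xi_i$ and a filtration $(\mathcal G_i)$,

$$\Big\|\sum_i\mathbb E[\xi_i|\mathcal G_i]\Big\|_{L^2}\le2\Big\|\sum_i\xi_i\Big\|_{L^2}.$$

For Bob's turns put $\xi_t=\sum_{e\in\mathcal H_t}\|M(u_I,e)\|^2$. Jensen's inequality and (20) give

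$$24|\mathcal H_t|\le\sum_{e\in\mathcal H_t}\|M(u_{t-1},e)\|^2\le\mathbb E[\xi_t|\mathcal F_{t-1}],\qquad \sum_t\xi_t\le2\|u_I\|^2. \tag{23}$$

Each coordinate revealed in part 3 has conditional second moment above 24, and the squares of these coordinates sum to at most $Z_B$. Applying the dual Doob inequality to both kinds of directions, and using (21), we get

$$24\|N_B\|_{L^2}\le4\|Z_A\|_{L^2}+2\|Z_B\|_{L^2}.$$

Combine this with (22) and with the corresponding bounds for Alice. The finite quantity $\Sigma=\|Z_A\|_{L^2}+\|Z_B\|_{L^2}$ satisfies $\Sigma\le\Sigma/2+CI$. Therefore

$$\|Z_A\|_{L^2}+\|Z_B\|_{L^2}+\|N_A\|_{L^2}+\|N_B\|_{L^2}\le CI. \tag{24}$$

*The martingale is small.* Let $t_*$ be the first turn at which a budget prevents part 1 from being completed, with $t_*=I+1$ if there is none. The event $\{t<t_*\}$ belongs to $\mathcal F_{t-1}$.

On a turn $t<t_*$ of Bob, the increment $\Delta v=v_t-v_{t-1}$ lies in $\mathcal V^\perp$. Expanding in the eigenbasis of part 1 gives

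$$\|S_t-S_{t-1}\|^2\le\sum_{e\in\mathcal H_t}\|M(u_{t-1},e)\|^2\langle e,\Delta v\rangle^2+24\|\Delta v\|^2.$$

The covariance bound gives $\mathbb E[\langle e,\Delta v\rangle^2|\mathcal F_{t-1}]\le24$. Sum over the turns of both players. By (21), (23), (24) and the orthogonality of martingale increments,

$$\mathbb E\|S_{t_*-1}\|^2\le72\,\mathbb E\big(\|u_I\|^2+\|v_I\|^2\big)\le CI.$$

If $t_*\le I$, then $N_A+N_B\ge p$. By (24), this has probability at most $CI^2/p^2$. Finally, by Cauchy–Schwarz, (21) and (24),

$$\mathbb E\|S\|\le\mathbb E\|S_I\|\le\mathbb E\|S_{t_*-1}\|+\mathbb E\big[\|u_I\|\|v_I\|;\ t_*\le I\big]\le C\sqrt I+\frac{CI^2}{p}\le C\sqrt I.\qquad∎$$

**Lemma 9** *In the setting of Lemma 8, let $\psi$ be a function of the transcript with $|\psi|\le1$. For $0\le\theta\le\min\{1/2,1/I\}$,*

$$\big|\mathbb E_{j,\theta}\psi-\mathbb E_0\psi-\theta\,\mathbb E_0[\psi S_j]\big|\le2\theta^2I^2.$$

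**Proof.** Consider the rectangle $A\times A'$ of one transcript. Let $a_i$ and $a_i'$ be the norms of the degree-$i$ Hermite components of $\mathbf 1_A$ and $\mathbf 1_{A'}$.

Mehler's formula expands $\mathbb P_{j,\theta}(A\times A')$ in powers of $\theta$. The first two coefficients are $\mathbb P_0(A\times A')$ and $\mathbb P_0(A\times A')S_j$. Since the form $M(\cdot,\cdot)_j$ has norm at most one, the $i$-th coefficient is at most $a_ia_i'$ in absolute value.

Put $r=1/I$. Gaussian hypercontractivity gives $\sum_ir^ia_i^2\le\mathbb P_0(\alpha\in A)^{2/(1+r)}$, and likewise for $A'$. By Cauchy–Schwarz,

$$\sum_{i\ge2}\theta^ia_ia_i'\le(\theta/r)^2\sum_{i\ge0}r^ia_ia_i'\le\theta^2I^2\,\mathbb P_0(A\times A')^{1/(1+r)}.$$

There are at most $2^I$ rectangles. By Hölder's inequality, the last factors sum to at most $2^{Ir/(1+r)}\le2$. ∎
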